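# Trading Ancilla Qubits for Fast-Forwarded Calls in Exact Block Encodings of Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a unitary $U$ can be fast-forwarded, a controlled power $U^t$ counts as a single call. A bounded Laurent polynomial of $U$ of degree $d$ can then be block encoded by generalized quantum signal processing, with one ancilla qubit and $2d$ calls, or by the interpolation circuit of Alase and Ko, with about $\log_2 d$ ancillas and $2\log_2 d$ calls. We ask how many calls an exact block encoding needs with $a$ ancillas, when the remaining gates are arbitrary unitaries on the ancillas. For $a4^a\le\sqrt d$, we prove that the worst-case answer is $\Theta(d/4^a)$. In this range our circuits have subnormalization factor $1$, total evolution time $O(d)$, and $O(d)$ elementary gates. For every $a\le\log_2 d$, we show that $d/4^a+\sqrt{d/2^a}$ calls suffice up to a factor polynomial in $a$. This is optimal up to that factor when $2^a\le d^{1/3}$. We also prove that, at constant subnormalization, the call count of the interpolation circuit is optimal to leading order for any number of ancillas.

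## I. Introduction

Quantum signal processing (QSP) [1, 2] turns access to a unitary $U$ into a block encoding of a polynomial of $U$. Its cost is usually measured by the number of applications of $U$, which must grow linearly with the degree $d$. The situation changes when $U=e^{\mathrm iH}$ for a fast-forwardable Hamiltonian $H$ [3]. A controlled power of $U$ is then about as expensive as a controlled $U$, and the relevant cost is the number of controlled powers. We refer to these as *calls*.

Two constructions mark the extremes of this model. Generalized QSP (GQSP) [4] uses one ancilla qubit and $2d$ calls. The interpolation circuit of Alase [5], made explicit by Ko [6], uses $\log_2d+3$ ancillas and $2\log_2d+4$ calls. Both regimes appear in the comparison table of [6], which raises the question of what lies between them. The interpolation circuit stores one function value per basis state of its index register. One might therefore expect $a$ ancillas to reduce the number of calls by a factor of about $2^a$.

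In this work, we show that the factor is $4^a$, up to constants, as long as $a4^a\le\sqrt d$. A gate on $a$ qubits has $4^a$ parameters, so nothing better is possible. The difficulty is to use all these parameters without losing amplitude. We cut a QSP sequence into pieces that are close to trivial, store the deviation of each piece in dense matrices, and restore each piece exactly by amplitude amplification. A second construction, based on random modulation, reaches $2^a\le d^{1/3}$ at the price of a factor polynomial in $a$. For larger $a$ it gives an upper bound that joins the interpolation circuit, up to logarithmic factors. We do not have a matching general lower bound in that last range.

## II. Comparison to related work

Table I lists the constructions. A linear combination of unitaries (LCU) [7] needs few calls, but it requires the coefficients to be bounded in $\ell_1$ norm. A direct hybrid of [4] and [6] cuts the GQSP sequence into pieces of degree about $2^a$ and interpolates each piece. It uses $O(ad/2^a)$ calls. We are not aware of an earlier construction whose call count decreases as $4^{-a}$.

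| | LCU [7] | GQSP [4] | Interpolation [5, 6] | Theorem 1 | Theorem 2 |
|---|---|---|---|---|---|
| Ancillas | $\log_2d+O(1)$ | $1$ | $\log_2d+3$ | $a$, with $a4^a\le\sqrt d$ | $a\le\log_2d$ |
| Calls | $\log_2d+O(1)$ | $2d$ | $2\log_2d+4$ | $O(d/4^a)$ | $O(a^8(d/4^a+\sqrt{d/2^a}))$ |
| Evolution time | $O(d)$ | $2d$ | $8d-2$ | $O(d)$ | $O(a^5d)$ |
| Subnormalization | $1$ | $1$ | $\sqrt2$ | $1$ | $1$ |
| Norm bounded by 1 | $\ell_1$ | uniform | maximum at $4d$ points | uniform | uniform |

*Table I. Exact block encodings of a Laurent polynomial of degree $d$. The interpolation column assumes that $d$ is a power of two.*

QSP with several ancillas was developed by Laneve [8] and by Lu, Liu and Lin [9]. They use the larger register to produce several polynomials at once, with one query per unit of degree. Ref. [9] also writes a bivariate polynomial as a row vector times a column vector. Our Lemma 2 combines that idea with the baby-step giant-step arrangement of Paterson and Stockmeyer [10]. Parameter counting as in Theorem 3(i) is standard, and was used for qudit circuits that represent Fourier series in [11].

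Several other ingredients are borrowed. Lemma 3 is the layer-stripping form of the nonlinear Plancherel identity, whose role in QSP was identified in [12]. Flattening a matrix and then amplifying it exactly is used for unitary synthesis in [13]. Extrapolation inside an LCU appears in [7].

Our circuits require spectral factorization, so they do not retain the $O(d\log d)$ compilation time of [6]. They also offer no saving when $U^t$ costs $|t|$ applications of $U$.

## III. Main Result

Let $\mathcal P_d$ be the set of Laurent polynomials $f(z)=\sum_{|m|\le d}\hat f(m)z^m$ with $|f|\le1$ on the unit circle $S^1$.

**Definition 1.** A circuit with $a$ ancillas and $k$ calls has the form
$$\mathcal C(U)=V_k\,(\text{c-}U^{t_k})\,V_{k-1}\cdots(\text{c-}U^{t_1})\,V_0 .$$
The $t_j$ are integers, and each power is controlled by the first ancilla. The $V_j$ are arbitrary unitaries on the ancillas, independent of $U$. The *evolution time* is $\sum_j|t_j|$. The circuit is an $(\alpha,a)$-block encoding of $f$ if $\alpha\langle0^a|\mathcal C(U)|0^a\rangle=f(U)$ for every unitary $U$.

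Both the gates and the exponents may depend on $f$. All gates are assumed exact, and all implied constants are absolute.

**Theorem 1 (Few ancillas).** *Let $a\ge1$ and $a4^a\le\sqrt d$. Every $f\in\mathcal P_d$ has a $(1,a)$-block encoding with $O(d/4^a)$ calls, evolution time $O(d)$, and $O(d)$ additional one- and two-qubit gates.*

**Theorem 2 (Up to $\log_2 d$ ancillas).** *Let $1\le a\le\log_2d$. Every $f\in\mathcal P_d$ has a $(1,a)$-block encoding with evolution time $O(a^5d)$ and*
$$O\!\left(a^8\left(\frac d{4^a}+\sqrt{\frac d{2^a}}\right)\right)\ \text{calls}.$$

**Theorem 3 (Lower bounds).** *Suppose that every $f\in\mathcal P_d$ has an $(\alpha,a)$-block encoding with at most $k$ calls. Then*

*(i) $k\ge 8d/4^a-1$;*

*(ii) $k\ge2\log_2(d/\alpha^2)-O(\log\log d)$ for $d\ge4$, regardless of $a$.*

**Corollary 1.** *Let $k(d,a)$ be the least number of calls that suffices for a $(1,a)$-block encoding of every $f\in\mathcal P_d$. If $a4^a\le\sqrt d$, then $k(d,a)=\Theta(d/4^a)$. If $8^a\le d$, then $k(d,a)$ lies between $\Omega(d/4^a)$ and $O(a^8d/4^a)$.*

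Theorems 1 and 2 are proved in Section III C, and Theorem 3 in Appendix C. The known results we use are stated as Facts 1–4 in Appendix A.

### A. Programs and their composition

By the spectral theorem, we may replace $U$ by a scalar $z\in S^1$. Integrals over $S^1$ are normalized. For a matrix function $F$, we write $\|F\|_\infty$ for its largest operator norm and $\|F\|_2^2=\int\|F\|_{\mathrm F}^2$.

A *program of width $W$* is a product of constant $W\times W$ unitaries and calls $I-P+z^tP$, where $P$ is any orthogonal projector. It yields a circuit as in Definition 1 with $\lceil\log_2W\rceil+1$ ancillas and the same exponents. To see this, compute $P$ into the control qubit before each call and uncompute it afterwards.

An *$\alpha$-encoding* of an $r\times r$ function $F$ is a program whose top-left block is $F/\alpha$. Its *cost* is the triple $(W,k,T)$ of width, calls and evolution time. We write $O(W,k,T)$ for a bound on each entry. The following rules are standard.

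1. **Sums.** If $F_i$ has an $\alpha_i$-encoding, then $\sum_i\nu_iF_i$ has a $\sum_i|\nu_i|\alpha_i$-encoding, and the costs add. This is an LCU on the direct sum of the registers. Adding the zero function lets us increase $\alpha$ at will.
2. **Products.** Subnormalizations multiply and costs add, provided the factors share their first $r$ coordinates and no others. Adjoints have the same cost.
3. **Unitary factors.** A $1$-encoding of a unitary-valued function is block diagonal. Such encodings can therefore be multiplied on a common register, with no increase in width.
4. **Direct sums.** Programs with the same list of exponents can share their calls in a direct sum.

In particular, a $2\times2$ function whose entries have $\alpha$-encodings has a $4\alpha$-encoding, at a constant multiple of the cost.

**Lemma 1 (Removing the subnormalization).** *Suppose that every $f\in\mathcal P_d$ has an $\alpha$-encoding of cost $(W,k,T)$. Then every unitary-valued $2\times2$ Laurent polynomial of degree $d$, and every $f\in\mathcal P_d$, has a $1$-encoding of cost $O(W,\alpha k,\alpha T)$.*

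*Proof.* The entries of such a matrix lie in $\mathcal P_d$, so the matrix has a $4\alpha$-encoding. Exact amplitude amplification (Fact 2(a)) turns this into a $1$-encoding. By Fact 1, every $f\in\mathcal P_d$ is the top-left entry of such a matrix. ∎

### B. Dense encoding and small rotations

The next lemma places $D^2$ coefficients in one gate of width $2D$.

**Lemma 2 (Dense encoding).** *Let $D=2^b\ge2$ and $\alpha>0$.*

*(a) Let $C(w)=\sum_{s=0}^{n-1}C_sw^s$ be a $D\times D$ matrix polynomial, and let $t,t',t''\ge0$ be integers. If $\alpha\ge D\|C\|_\infty$, then*
$$\sum_{p,q=0}^{D-1}C_{pq}(z^{t''})\,z^{pt+qt'}$$
*has an $\alpha$-encoding of cost at most $(2D,\ 2b+n-1,\ Dt+Dt'+(n-1)t'')$.*

*(b) Let $h$ be a polynomial of degree less than $L=nD^2$. If $\alpha\ge\sqrt L\|h\|_2$, then $h$ has an $\alpha$-encoding of cost $O(D,n+b,L)$.*

*Proof.* Put $v(x)=D^{-1/2}(1,x,\dots,x^{D-1})^{\mathsf T}$. This vector is prepared by $b$ Hadamard gates followed by $b$ calls, for the powers $x,x^2,\dots,x^{D/2}$. The reversed sequence produces the row $v(x)^{\mathsf T}$. The function in (a) equals
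$$D\,v(z^t)^{\mathsf T}\,C(z^{t''})\,v(z^{t'}).$$
Between the two sequences, insert the $1$-encoding of $DC(z^{t''})/\alpha$ given by Fact 1. This proves (a).

For (b), take $(C_s)_{pq}=\hat h(sD^2+pD+q)$ and $(t,t',t'')=(D,1,D^2)$. Then $\|C\|_\infty\le\sum_s\|C_s\|_{\mathrm F}\le\sqrt n\,\|h\|_2$. ∎

Applied to $f$ itself, Lemma 2(b) loses a factor of order $\sqrt d$ in amplitude. We will apply it only to polynomials of small $L^2$ norm. To produce them, define
$$R(\gamma)=\frac1{\sqrt{1+|\gamma|^2}}\begin{pmatrix}1&-\bar\gamma\\ \gamma&1\end{pmatrix},\qquad \Lambda(z)=\begin{pmatrix}1&0\\0&z\end{pmatrix},$$
and let $e_0,e_1$ be the standard basis of $\mathbb C^2$.

**Lemma 3 (Small rotations, cf. [12]).** *Let $h$ be a polynomial of degree at most $N$ with $\|h\|_\infty\le1/2$. There are $\gamma_0,\dots,\gamma_N\in\mathbb C$ such that*
$$h=e_1^{\mathsf T}R(\gamma_0)\Lambda R(\gamma_1)\Lambda\cdots R(\gamma_N)\Lambda\,e_0,\qquad\sum_j|\gamma_j|^2\le\tfrac13 .$$

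*Proof.* By the Fejér–Riesz theorem, there is a polynomial $g$ of degree at most $N$ with $|g|^2+|h|^2=1$ on $S^1$, with $g(0)>0$, and with no zeros in the closed disk. The minimum modulus principle gives $g(0)\ge\sqrt3/2$.

Write $c_j=(1+|\gamma_j|^2)^{-1/2}$ and set $\gamma_0=h(0)/g(0)$. Then
$$R(\gamma_0)^\dagger(g,h)^{\mathsf T}=(g_1,zh_1)^{\mathsf T},$$
where $\deg h_1\le N-1$ and $g_1(0)=g(0)/c_0>0$. If $N\ge1$, the coefficient of $z^N$ in $|g_1|^2+|h_1|^2=1$ shows that $\deg g_1\le N-1$. If $N=0$, the right side is $e_0$.

Iterating, and using $\Lambda e_0=e_0$, we obtain the factorization together with $g(0)=\prod_jc_j$. Hence $1+\sum_j|\gamma_j|^2\le\prod_j(1+|\gamma_j|^2)\le4/3$. ∎

### C. The proof of the main result

*Proof of Theorem 1.* Let $a_0$ be a constant to be chosen. For $a\le a_0$, GQSP suffices. Otherwise put
$$b=a-a_0,\qquad D=2^b,\qquad L=bD^2,$$
so that $L\le\sqrt d$.

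Apply Lemma 3 to $h=z^df/2$. Cut the product into consecutive blocks $B_1,\dots,B_m$, each containing $\ell=L-1$ factors $R(\gamma_j)\Lambda$. Pad the last block with $\gamma_j=0$. Then $m=O(d/L)$ and $h=e_1^{\mathsf T}B_1\cdots B_me_0$.

Let $I_i$ be the index set of the $i$-th block, and write $B_i=\Lambda^\ell+E_i$. The constant coefficient of $(B_i)_{00}$ and the coefficient of $z^\ell$ in $(B_i)_{11}$ both equal $\prod_{j\in I_i}c_j$. Since $B_i$ and $\Lambda^\ell$ are unitary,
$$\|E_i\|_2^2=4-2\,\mathrm{Re}\int\mathrm{tr}(\Lambda^{-\ell}B_i)=4\Big(1-\prod_{j\in I_i}c_j\Big)\le2\sum_{j\in I_i}|\gamma_j|^2 .$$
Therefore $\sum_i\|E_i\|_2^2\le1$.

The entries of $E_i$ have degree less than $L$, and $\Lambda^\ell$ is a single call. By Lemma 2(b) with $n=b$, the block $B_i$ has an $\alpha_i$-encoding of cost $O(D,b,L)$, where
$$\alpha_i=1+4\sqrt L\,\|E_i\|_2 .$$
Because $B_i$ is unitary-valued, Fact 2(a) gives a $1$-encoding of cost $O(D,\alpha_ib,\alpha_iL)$. By the Cauchy–Schwarz inequality and $L\le\sqrt d$,
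$$\sum_i\alpha_i\le m+4\sqrt{Lm}=O\big(d/L+\sqrt d\big)=O(d/L).$$

By Rule 3, $B_1\cdots B_m$ has a $1$-encoding of cost $O(D,d/D^2,d)$. Swapping the two output coordinates and multiplying by $z^{-d}$ gives a $2$-encoding of $f$. Since $f\in\mathcal P_d$ was arbitrary, Lemma 1 gives a $1$-encoding whose cost has the same order.

Choose $a_0$ so that the width $O(D)$ is at most $2^{a-1}$. Each of the $O(d/4^a)$ ancilla unitaries is a product of $O(4^a)$ one- and two-qubit gates [14]. This gives the gate count. ∎

Theorem 2 needs two further lemmas. Let $K_B(u)=\sum_{|j|<B}(1-|j|/B)u^j$ be the Fejér kernel. It is nonnegative, $K_B(1)=B$, and it vanishes at the other $B$-th roots of unity.

**Lemma 4 (Splitting the variable).** *If $f\in\mathcal P_{nB}$, then $f(z)=F(z,z^B)$ for a Laurent polynomial $F(x,y)$ of degree at most $B$ in $x$ and $n$ in $y$, with $|F|\le1$ on $S^1\times S^1$. The map $f\mapsto F$ is linear.*

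*Proof.* Define
$$F(x,y)=\frac1B\sum_{\zeta^B=y}K_B(x/\zeta)f(\zeta)=\sum_{|j|<B}\ \sum_{|l|\le n}\Big(1-\frac{|j|}B\Big)\hat f(lB+j)\,x^jy^l .$$
The weights $K_B(x/\zeta)/B$ are nonnegative and sum to one. At $(x,y)=(z,z^B)$, all the weight is on $\zeta=z$. ∎

**Lemma 5 (Degree $D^3$).** *Let $D=2^b\ge2$. Every $f\in\mathcal P_{D^3}$, and every unitary-valued $2\times2$ Laurent polynomial of degree $D^3$, has a $1$-encoding of cost $O(bD,\,b^6D,\,b^5D^3)$. The list of exponents depends only on $D$.*

We prove Lemma 5 in Appendix B. Theorem 2 follows by using it in series or in parallel.

*Proof of Theorem 2.* For bounded $a$, GQSP suffices. Otherwise let $D=2^b\ge2$ be the largest power of two with $C_0bD\le2^a$, where $C_0$ is a large constant. Then $D=\Omega(2^a/a)$ and $D\le d$. The programs below have width $O(bD)$, so they fit into $a$ ancillas.

*Case $d\ge D^3$.* By Fact 1, $z^df$ is the top-left entry of a program of width two with $2d$ calls of exponent one. Cut this program into $\lceil2d/D^3\rceil$ unitary factors of degree at most $D^3$. Encode each factor by Lemma 5, apply Rule 3, and multiply by $z^{-d}$. This takes $O(b^6d/D^2)=O(a^8d/4^a)$ calls and time $O(b^5d)$.

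*Case $d<D^3$.* Let $D_1$ be the smallest power of two that is at least $\max\{2,\sqrt{d/D}\}$. Then $D_1\le D$ and $D_1\le2\sqrt{d/D}$. Put $n=D/D_1$ and $B=D_1^3$, so that $d\le nB\le4d$. By Lemma 4, write $f(z)=F(z,z^B)$.

Apply the interpolation identity (Fact 3) to $y\mapsto F(z,y)$ at $y=z^B$. Its diagonal matrix has the $4n$ entries $F(z,y_l)$, each of which lies in $\mathcal P_B$. By Lemma 5 and Rule 4, this diagonal matrix has a $1$-encoding of cost $O(nbD_1,\,b^6D_1,\,b^5B)$. The rest of the interpolation circuit adds $O(b)$ calls and time $O(nB)$.

Thus every $f\in\mathcal P_d$ has a $\sqrt2$-encoding of cost $O(bD,\,b^6\sqrt{d/D},\,b^5d)$. Lemma 1 completes the proof. ∎

## IV. Discussion

Algorithm 1 summarizes the construction behind Theorem 1. We have not optimized its constants.

> **Algorithm 1: Exact block encoding with $O(d/4^a)$ calls.**
> *Input:* $f\in\mathcal P_d$ and $a>a_0$ with $a4^a\le\sqrt d$.
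> 1. Complete $f$ to a unitary-valued $2\times2$ Laurent polynomial $M$.
> 2. Factor each entry of $z^dM/2$ by Lemma 3, and cut the product into blocks of length $\Theta(a4^a)$.
> 3. Encode each block as $\Lambda^\ell+E_i$ using Lemma 2, and amplify it exactly.
> 4. Multiply the blocks, assemble the four entries of $M$, and amplify once more.

### A. The range above $d^{1/3}$

For $2^a>d^{1/3}$, the term $\sqrt{d/2^a}$ dominates in Theorem 2, and we do not know whether it is necessary. For example, Theorem 3(i) shows only that polylogarithmically many calls require $(\frac12-o(1))\log_2d$ ancillas. We can prove the square-root bound under the additional assumption that the gates depend on $f$ in a well-conditioned way.

**Proposition 1.** *Fix $\alpha$ and exponents $t_1,\dots,t_k$. Suppose that gates $V_j(f)$ give an $(\alpha,a)$-block encoding of every $f$ near an interior point $f_0$ of $\mathcal P_d$. Suppose also that they are differentiable at $f_0$, with $2^{-a/2}\|\partial_gV_j\|_{\mathrm F}\le\Gamma\|g\|_2$ in every direction $g$. Then*
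$$k+1\ge\frac1{\alpha\Gamma}\sqrt{\frac{2d+1}{2^a}} .$$

*Proof.* Differentiating the circuit gives $g/\alpha=\sum_j\phi_j^{\mathsf T}(\partial_gV_j)\psi_j$, where the unit vectors $\phi_j(z),\psi_j(z)$ do not depend on $g$. Take $g=(2d+1)^{-1/2}\sum_{|m|\le d}\epsilon_mz^m$ with independent random signs. Multiplying by $\bar g$ and integrating yields
$$\frac1\alpha\le\Gamma2^{a/2}\sum_j\|X_j\|_{\mathrm F},\qquad X_j=\int\bar g\,\psi_j\phi_j^{\mathsf T}.$$
By Parseval's identity, $\mathbb E\|X_j\|_{\mathrm F}^2\le1/(2d+1)$. Taking expectations proves the claim. ∎

### B. Consequences for the interpolation circuit

The circuit of [6] has $\alpha=\sqrt2$. By Theorem 3(ii), its $2\log_2d+4$ calls are optimal up to an additive $O(\log\log d)$.

It also satisfies the hypothesis of Proposition 1 at $f_0=1/2$ with $\Gamma=O(1)$. Indeed, its only variable gate has dimension $8d$ and, up to fixed unitaries, consists of $4d$ blocks of size two. The $l$-th block depends smoothly on the value of $f$ at the $l$-th interpolation point $z_l$, and $\sum_l|g(z_l)|^2=4d\|g\|_2^2$.

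Any construction with polylogarithmic $k$, $\alpha$ and $\Gamma$ needs $\log_2d-O(\log\log d)$ ancillas by Proposition 1. Within that class, the ancilla count of [6] is therefore also optimal to leading order.

## Appendix A: Review of known tools

**Fact 1 (QSP for matrix polynomials [4, 9]).** An $r\times r$ matrix polynomial $F$ of degree at most $n$ with $\|F\|_\infty\le1$ has a $1$-encoding of width $2r$ with $n$ calls of exponent one.

We recall the argument. The matrix Fejér–Riesz theorem extends $F$ to a $2r\times r$ isometry $\psi=\sum_{j\le n}\psi_jz^j$. For $n\ge1$ we have $\psi_0^\dagger\psi_n=0$. If $P$ projects onto the range of $\psi_n$, then $(I-P+z^{-1}P)\psi$ is a polynomial of degree at most $n-1$, and one iterates.

For $f\in\mathcal P_d$, apply this to $z^df$ and multiply by $z^{-d}$. The result is a unitary-valued $2\times2$ Laurent polynomial of degree $d$ with top-left entry $f$. GQSP [4] gives a $(1,1)$-block encoding of $f$ with $2d$ calls of exponent $\pm1$.

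**Fact 2 (Amplitude amplification).**

(a) If a unitary-valued $F$ has an $\alpha$-encoding of cost $(W,k,T)$, then it has a $1$-encoding of cost $O(W,\alpha k,\alpha T)$. One increases $\alpha$ to $1/\sin\frac{\pi}{4m+2}$ with $m=O(\alpha)$ and runs $m$ rounds of oblivious amplitude amplification [15].

(b) Let $0<\delta<1/2$. Suppose that $F$ has a $1$-encoding of cost $(W,k,T)$ and that all its singular values are at least $1/2$ on $S^1$. Then some function uniformly within $\delta$ of the unitary polar factor of $F$ has a $1$-encoding of cost $O(W,k\log\frac1\delta,T\log\frac1\delta)$. This is the singular vector transformation of [2].

**Fact 3 (Interpolation [5, Lemma 9], [6]).** Let $n$ be a power of two and $y_l=e^{2\pi\mathrm il/4n}$. Every Laurent polynomial $g$ of degree at most $n$ satisfies
$$g(y)=\sqrt2\,\langle+_{2n}|\,\mathcal W_y^\dagger\,\mathrm{QFT}\,\mathrm{diag}\big(g(y_l)\big)\,\mathrm{QFT}^\dagger\,\mathcal W_y\,|+_{4n}\rangle .$$
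Here $\mathcal W_y=\mathrm{diag}(1,y,\dots,y^{4n-1})$. The states $|+_{4n}\rangle$ and $|+_{2n}\rangle$ are uniform on $\{0,\dots,4n-1\}$ and $\{n,\dots,3n-1\}$. In particular, $\|g\|_\infty\le\sqrt2\max_l|g(y_l)|$.

**Fact 4 (Random signs [16]).** Let $X_i$ be complex $p\times q$ matrices and let $\epsilon_i$ be independent uniform signs. Put $\sigma^2=\max\{\|\sum_iX_iX_i^\dagger\|,\|\sum_iX_i^\dagger X_i\|\}$. Then
$$\Pr\Big[\Big\|\sum_i\epsilon_iX_i\Big\|\ge u\Big]\le(p+q)\,e^{-u^2/2\sigma^2}.$$

## Appendix B: The proof of Lemma 5

Lemma 2(a) depends on an operator norm, which can be much smaller than the Frobenius norm used in Lemma 2(b). We first modulate the target so that its coefficient matrices have small operator norm. We then add up the resulting terms with only a logarithmic loss in amplitude, and finally cancel the remaining error.

The *coefficient matrix* of $Q(x,y)=\sum Q_{pq}x^py^q$ is $(Q_{pq})$.

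**Lemma 6 (Flattening).** *Let $D=2^b\ge2$. Let $F(x,y,w)$ be a Laurent polynomial of degree at most $D$ in each variable, with $|F|\le1$. There are real-valued $s_1,\dots,s_8,s_1',\dots,s_8'\in\mathcal P_D$ with $\sum_rs_r^2\ge\frac14$ and $\sum_rs_r'^2\ge\frac14$ on $S^1$ such that the following holds. For all $r,r'$, every $G_j$ in the expansion*
$$F(x,y,w)\,s_r(w)\,s'_{r'}(xy)=\sum_{|j|\le2D}G_j(x,y)\,w^j$$
*has a coefficient matrix of operator norm $O(b/D)$.*

*Proof.* For $0\le i<D$, let $\varphi_i(u)=K_D(ue^{-2\pi\mathrm ii/D})/D$. These functions are nonnegative, sum to one, and have integral $1/D$. For signs $\epsilon_i$, put
$$s=\sum_i\epsilon_i\varphi_i,\qquad s_r(u)=s(\omega^ru),\qquad\omega=e^{2\pi\mathrm i/8D}.$$
Then $s\in\mathcal P_D$, and $|s|=1$ at the $D$-th roots of unity. For every $u$, some $\omega^ru$ is within angle $\pi/8D$ of such a root. For that $r$, Bernstein's inequality gives $|s_r(u)|\ge1-\pi/8>1/2$. Define $s'_r$ in the same way from signs $\epsilon_i'$.

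We first choose the $\epsilon_i$. Let $A_{r,j}(x,y)$ be the coefficient of $w^j$ in $Fs_r(w)$. At each point $(x,y)$, it is a signed sum of $D$ numbers of modulus at most $1/D$. Apply Fact 4 and take a union bound over $r$, $j$, and all pairs of $4D$-th roots of unity. There are $O(D^3)$ events. By Fact 3 in each variable, some choice of signs therefore gives
$$\|A_{r,j}\|_\infty=O\big(\sqrt{b/D}\big)\quad\text{for all }r,j .$$

We now choose the $\epsilon_i'$. We have
$$G_j=\sum_i\epsilon_i'Q_i,\qquad Q_i(x,y)=A_{r,j}(x,y)\,\varphi_i(\omega^{r'}xy).$$
The coefficient matrix of $Q_i$ has the same norm as the integral operator on $L^2(S^1)$ with kernel $Q_i$. The integral of $|Q_i|$ in either variable is at most $\|A_{r,j}\|_\infty/D$. By Schur's test, so is the norm.

Fact 4 thus applies to matrices of size $4D+1$, with $\sigma^2\le\|A_{r,j}\|_\infty^2/D=O(b/D^2)$. A union bound over the $O(D)$ triples $(r,r',j)$ gives signs for which all the norms are $O(b/D)$. ∎

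**Lemma 7 (Summation).** *Let $n\ge2$, $L\ge1$, $\beta\ge1$ and $0<\delta<1/2$. Let $G(z,w)=\sum_{j=0}^{n-1}G_j(z)w^j$ satisfy $|G|\le1$ on $S^1\times S^1$. Suppose that each $G_j$ has a $\beta$-encoding of cost $(W,k,T)$ with $k\ge1$. Put $\lambda=\beta+\log(n/\delta)$. Then some Laurent polynomial uniformly within $\delta$ of $G(z,z^L)$ has an $O(\lambda^3)$-encoding of cost*
$$O\big(\lambda W,\ \lambda^2nk,\ \lambda^2n(T+L)\big).$$

*Proof.* Fix $z$, and put $w=z^L$ and $h_j=G_j(z)w^j$. For real $\tau$, define
$$m(\tau)=e_1^{\mathsf T}R(\tau G_0)\Lambda(w)R(\tau G_1)\Lambda(w)\cdots R(\tau G_{n-1})\,e_0 .$$
Since $\Lambda(w)^jR(\tau G_j)\Lambda(w)^{-j}=R(\tau h_j)$, expanding the product gives
$$m(\tau)=\prod_j\big(1+\tau^2|G_j|^2\big)^{-1/2}\sum_{p\text{ odd}}(-1)^{(p-1)/2}\tau^pS_p,\tag{B1}$$
$$S_p=\sum_{j_1<\dots<j_p}h_{j_1}\bar h_{j_2}h_{j_3}\cdots h_{j_p}.$$
In particular, $m'(0)=S_1=G(z,z^L)$. We recover this derivative from a few values of $m$.

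*Step 1: Analyticity.* Let $\kappa(u)=\sum_{i=1}^nu^{-i}$ and $\mu=\int|\kappa|$, so that $1\le\mu=O(\log n)$. For $0\le j,j'<n$, the indicator of $j<j'$ equals $\int\kappa(u)u^{j'-j}\,du$.

Insert this formula for each of the $p-1$ inequalities in $S_p$. The sums over $j_1,\dots,j_p$ then separate, and each becomes a value of $G$ or $\bar G$ on $S^1\times S^1$. Hence $|S_p|\le\mu^{p-1}$.

Parseval's identity gives $\sum_j|G_j|^2\le1$. The right side of (B1) is therefore analytic for complex $|\tau|\le1/(2\mu)$, where it has modulus at most $\frac2{\sqrt3}\cdot\frac23<1$.

*Step 2: Differentiation.* Put $\tau_1=1/(4\mu+2\beta)$. By Cauchy's estimates, $m$ is within $4^{-q}$ of its Taylor polynomial of degree $2q$ on $[-\tau_1,\tau_1]$. Every polynomial $P$ of degree at most $2q$ satisfies the central difference formula
$$P'(0)=\sum_{0<|i|\le q}\nu_i\,P(i\tau_1/q),\qquad\nu_i=\frac q{\tau_1}\cdot\frac{(-1)^{i+1}(q!)^2}{i\,(q-i)!\,(q+i)!}.$$
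Here $\nu:=\sum_i|\nu_i|\le2q^2/\tau_1$. With a suitable $q=O(\lambda)$, we obtain $\nu=O(\lambda^3)$ and
$$\Big|G(z,z^L)-\sum_i\nu_i\,m(i\tau_1/q)\Big|\le\nu4^{-q}\le\delta/2.\tag{B2}$$

*Step 3: Implementation.* Let $|\tau|\le\tau_1$. The matrix $R(\tau G_j)$ is the polar factor of
$$\frac12\begin{pmatrix}1&-\tau\bar G_j\\ \tau G_j&1\end{pmatrix}.$$
This matrix has singular values at least $1/2$. It has a $1$-encoding of cost $O(W,k,T)$, because $1+2|\tau|\beta\le2$.

Let $J$ be the inclusion of the first two coordinates. Fact 2(b) gives a program $\mathcal C_j$ with $\|J^\dagger\mathcal C_jJ-R(\tau G_j)\|\le\delta'$. Both $\mathcal C_j$ and $R(\tau G_j)$ are unitary, so
$$\|\mathcal C_jJ-JR(\tau G_j)\|\le\sqrt{2\delta'}.$$

Multiply these programs on a common register, interleaved with calls for $\Lambda(z^L)$. The result encodes $m(\tau)$ to within $n\sqrt{2\delta'}$. Choose $\delta'$ so that this error is at most $\delta/(2\nu)$, which needs $\log(1/\delta')=O(\lambda)$. The cost is then $O(W,\lambda nk,\lambda n(T+L))$. Combining the $2q$ programs with the weights in (B2) proves the lemma. ∎

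*Proof of Lemma 5.* Let $f\in\mathcal P_{D^3}$ and $\delta=D^{-2}$. Two applications of Lemma 4 give $f(z)=F(z,z^D,z^{D^2})$, where $|F|\le1$ and $F$ has degree at most $D$ in each variable. Take $s_r,s'_{r'}$ from Lemma 6.

*Step 1: The modulated targets.* Fix $r,r'$. Apply Lemma 2(a) in dimension $8D$ with $n=1$, using one more call to shift the exponents. Each $G_j(z,z^D)$ then has an $O(b)$-encoding of cost $O(D,b,D^2)$.

Apply Lemma 7 with $L=D^2$ and $n=4D+1$ to
$$w^{2D}F(z,z^D,w)\,s_r(w)\,s'_{r'}(z^{D+1}),$$
and remove the factor $w^{2D}$ with one call. We obtain a function $\tilde f_{r,r'}$ within $\delta$ of $f(z)s_r(z^{D^2})s'_{r'}(z^{D+1})$. It has an $O(b^3)$-encoding of cost
$$O(bD,\ b^3D,\ b^2D^3).\tag{B3}$$

*Step 2: Demodulation.* The function $\rho=\frac18\sum_rs_r^2$ takes values in $[\frac1{32},1]$. Put
$$p_r=\frac{s_r}8\sum_{i=0}^{N-1}(1-\rho)^i .$$
Then $|p_r|\le4$ and $\sum_rp_rs_r=1-(1-\rho)^N$. The latter is within $\delta$ of one for some $N=O(b)$. Define $p'_{r'}$ similarly.

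These Laurent polynomials have degree $O(bD)$. By Fact 1, $p_r(z^{D^2})$ and $p'_{r'}(z^{D+1})$ have $4$-encodings of cost $O(1,bD,bD^3)$. Consequently,
$$\tilde f(z)=\sum_{r,r'}p_r(z^{D^2})\,p'_{r'}(z^{D+1})\,\tilde f_{r,r'}(z)$$
has an $O(b^3)$-encoding of cost (B3), and $\|f-\tilde f\|_\infty=O(D^{-2})$.

*Step 3: Exact correction.* The degree of an encoded function is at most the evolution time of its program. Hence $f-\tilde f$ is a Laurent polynomial of degree $O(b^2D^3)$. After a shift of exponents, Lemma 2(b) encodes it exactly at cost $O(D,b^2D,b^2D^3)$, with subnormalization
$$O\big(\sqrt{b^2D^3}\cdot D^{-2}\big)=O(1).$$
Adding this to $\tilde f$ gives an exact $O(b^3)$-encoding of $f$ of cost (B3). Lemma 1 then gives the stated cost.

Finally, fix every degree and subnormalization above at its upper bound. Then $f$ affects only the constant gates and the projectors, so the exponents depend only on $D$. ∎

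## Appendix C: The proof of Theorem 3

By adding calls of exponent zero, we may assume that there are exactly $k$ calls.

*Proof of (i).* Put $D=2^a$ and fix the exponents. Moving all the $V_j$ to the left, we can write the encoded function as
$$\alpha\,\langle\phi|\prod_j\big(I-P_j+z^{t_j}P_j\big)|0^a\rangle .$$
Here $\phi$ is a unit vector and each $P_j$ is a projector of rank $D/2$. These data form a manifold of real dimension $kD^2/2+2D-1$, and the coefficients of $z^{-d},\dots,z^d$ depend smoothly on them.

If this dimension were less than $4d+2$, the attainable coefficient vectors would form a null set in $\mathbb C^{2d+1}$. There are countably many lists of exponents, whereas $\mathcal P_d$ has nonempty interior. Therefore
$$k\ge\frac{8d+6-4D}{D^2}\ge\frac{8d}{D^2}-1 .$$
For $a=1$, the first inequality gives $k\ge2d$, which GQSP attains. ∎

*Proof of (ii).* Since $\alpha\ge1$, we may assume that $k\le2\log_2d$. Cutting the circuit in the middle gives $f/\alpha=\phi(z)^{\mathsf T}\psi(z)$ for unit vectors
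$$\phi=\sum_{s\in S}\phi_sz^s,\qquad\psi=\sum_{s'\in S'}\psi_{s'}z^{s'}.$$
The sets $S,S'$ consist of the subset sums of the exponents in the two halves. Each has size at most $N=2^{\lceil k/2\rceil}$. By Parseval's identity, $\sum_s\|\phi_s\|^2=\sum_{s'}\|\psi_{s'}\|^2=1$.

Let $\epsilon_m$ be independent random signs for $|m|\le d$, and zero otherwise. Define the $S\times S'$ matrix $Y=(\epsilon_{s+s'})$. Then
$$\Big|\sum_m\epsilon_m\hat f(m)\Big|=\alpha\Big|\sum_{s,s'}Y_{ss'}\,\phi_s^{\mathsf T}\psi_{s'}\Big|\le\alpha\|Y\|.\tag{C1}$$
We have $Y=\sum_m\epsilon_mY_m$, where the $Y_m$ are partial permutation matrices with disjoint supports. Fact 4 therefore applies with $\sigma^2\le N$.

The exponents $t=(t_1,\dots,t_k)$ may depend on $f$, so we need a bound for all of them at once. Up to reordering and deleting zero rows and columns, the family $(Y_m)$ is determined by the set
$$\{(u,m)\in\{0,1\}^k\times\{-d,\dots,d\}:\ u\cdot t=m\}.$$
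This set consists of all admissible pairs in the linear span of at most $k$ of its elements. The number of possibilities is thus at most $(2^k(2d+1)+1)^k=e^{O(\log^2d)}$.

By a union bound, with probability greater than $1/2$ we have $\|Y\|=O(\sqrt N\log d)$ for every list of exponents. By Facts 3 and 4, with probability greater than $1/2$ the polynomial $g=\sum_m\epsilon_mz^m$ satisfies $\|g\|_\infty=O(\sqrt{d\log d})$.

Fix signs with both properties and apply (C1) to $f=g/\|g\|_\infty$. This gives $\sqrt{d/\log d}=O(\alpha\sqrt N\log d)$, so
$$N=\Omega\!\left(\frac d{\alpha^2\log^3d}\right).$$
The claim follows from $k\ge2\log_2N-1$. ∎
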